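\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\indi}[1]{{\rm I}_{\{#1\}}}

\begin{document}

\title{A short proof of spatial fairness in linear multi-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a saturated CSMA network of $n$ nodes on a line, in which an active node blocks all nodes within distance $\beta\le n-1$. Van de Ven, Denteneer, van Leeuwaarden and Janssen found activation rates, depending on a parameter $\alpha>0$ and on the number of neighbors, that give every node throughput $\alpha/(1+(\beta+1)\alpha)$. We give a short proof of their theorem. A comparison of four states shows that the first $n-1$ nodes have the same joint distribution as the last $n-1$ nodes. Hence all throughputs are equal, and a balance equation at node~1 gives their value. The proof uses no induction and evaluates no normalization constant.
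\end{abstract}

\section{Introduction}

Under a multi-access protocol such as CSMA, a node may transmit only while its neighbors are silent. Nodes that use the same activation rate can therefore receive very different throughputs, depending on where they are located. The basic example is a line of $n$ saturated nodes, each of which blocks the $\beta$ nearest nodes on either side.

Kelly~\cite{Kelly85} showed, for trees with nearest-neighbor blocking, that the imbalance can be removed by adjusting the rates at the boundary. Van de Ven, Denteneer, van Leeuwaarden and Janssen~\cite{VDLJ10} settled the case of a line with any blocking range $\beta\le n-1$. With $\gamma(i)$ the number of neighbors of node $i$ and $\alpha>0$, they proved that the rates
\begin{equation}\label{eqn:rates}
\nu_i=\alpha(1+\alpha)^{\gamma(i)-\gamma(1)},\quad i=1,\dots,n,
\end{equation}
give each node throughput $\alpha/(1+(\beta+1)\alpha)$. Their proof factorizes the throughput into normalization constants of subnetworks, solves a recursion for these constants, treats four ranges of $i$, and finally computes the normalization constant of the whole network.

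The result has since been generalized. It reappears in~\cite{VJLB11}, where Markov random fields are used to find explicit rates for several conflict graphs. Van Houdt~\cite{Houdt17} determined the rates for any achievable throughput vector on a chordal conflict graph, by computing normalization constants inductively along a clique tree. The chordal formula was also derived from free energy approximations by Swamy {\em et al.}~\cite{SBGJ17} and Van Houdt~\cite{Houdt17b}. In statistical physics the linear network is the hard-rod lattice gas, for which exact relations between rates and densities are known as well, see e.g.~\cite{BKMM15}.

Our contribution is a simpler proof of the theorem of~\cite{VDLJ10}, for all $n$, $\beta\le n-1$ and $\alpha>0$. We show that under~\eqref{eqn:rates} the stationary activity pattern $\omega$ satisfies
\begin{equation}\label{eqn:shift_intro}
(\omega_1,\dots,\omega_{n-1})\stackrel{d}{=}(\omega_2,\dots,\omega_n).
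\end{equation}
Although this says more than fairness, it is easier to verify. A throughput is a sum over a number of states that grows with the network, whereas the probability of a given pattern on either side of~\eqref{eqn:shift_intro} is a sum of just two terms.

The closest earlier argument that we know is Van Houdt's rule for adding a node whose neighbors form a clique~\cite[Sections IV-B and VI]{Houdt17}: multiplying the rates of these neighbors by a suitable common factor preserves the existing throughputs. On a line with equal throughputs the factor is $1+\alpha$, and the rule leads to a proof by induction on $n$. That proof solves the network of $\beta+1$ nodes, shows that each addition preserves the old throughputs, finds the throughput of the new node, and identifies the rescaled rates with~\eqref{eqn:rates}. We too sum over the state of an end node, which produces the same factor $1+\alpha$. The difference is that we do so once at each end of a single network and compare the two results, so that no base case, induction or auxiliary network is needed. The idea that fair boundary rates make a finite network look like part of a homogeneous one goes back to Kelly~\cite{Kelly85}, and~\eqref{eqn:shift_intro} is the usual consistency condition for a block of a stationary sequence. What we add is its direct verification as a proof of the theorem.

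The remainder is organized as follows. Section~\ref{sec:model} specifies the model, and Section~\ref{sec:unfairness} motivates the argument with a three-node example. Section~\ref{sec:fairness} gives the proof, and also shows that~\eqref{eqn:shift_intro} forces the rates~\eqref{eqn:rates}. Section~\ref{sec:conclusions} discusses the scope of the method.

\section{Model description}\label{sec:model}

Fix integers $n\ge1$ and $0\le\beta\le n-1$. Nodes $i,j\in\{1,\dots,n\}$ are {\em neighbors} if $1\le|i-j|\le\beta$, so that
\begin{equation}\label{eqn:gamma}
\gamma(i)=\min\{i-1,\beta\}+\min\{n-i,\beta\}.
\end{equation}
A state is a word $\omega\in\{0,1\}^n$, with $\omega_i=1$ if node $i$ is active. A binary word is {\em feasible} if any two of its ones are more than $\beta$ positions apart. Every node always has packets to send. An inactive node $i$ with no active neighbor activates at rate $\nu_i>0$, and an active node deactivates at rate~1.

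This defines an irreducible Markov process on the feasible states. Its stationary distribution is the well-known product form
\begin{equation}\label{eqn:pi}
\pi(\omega)=
\begin{cases}
Z^{-1}\prod_{i=1}^n\nu_i^{\omega_i} & \text{if $\omega$ is feasible,}\\
0 & \text{otherwise,}
\end{cases}
\end{equation}
with $Z$ the normalization constant. Indeed, activating node $i$ multiplies~\eqref{eqn:pi} by $\nu_i$, which is detailed balance. The {\em throughput} of node $i$ is $\theta_i=\pi(\omega_i=1)$, the long-run fraction of time that it is active.

For $u\in\{0,1\}^{n-1}$ we write $u0$ and $u1$ for the states obtained by appending a digit to $u$, and $0u$ and $1u$ for those obtained by prepending one. In this notation~\eqref{eqn:shift_intro} reads
\begin{equation}\label{eqn:shift}
\pi(u0)+\pi(u1)=\pi(0u)+\pi(1u),\quad u\in\{0,1\}^{n-1}.
\end{equation}

\section{Unfairness}\label{sec:unfairness}

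To see what~\eqref{eqn:shift} expresses, take $n=3$, $\beta=1$ and $u=10$. Its two sides are then
\[
\theta_1=\pi(100)+\pi(101)=Z^{-1}\nu_1(1+\nu_3),\qquad
\theta_2=\pi(010)+\pi(110)=Z^{-1}\nu_2.
\]
When the pattern $u$ is placed at the left, the remaining node is free to activate and contributes a factor $1+\nu_3$. When it is placed at the right, the remaining node is blocked and there is no such factor. Equal rates are therefore unfair, and the choice $\nu_1=\nu_3=\alpha$, $\nu_2=\alpha(1+\alpha)$ supplies exactly the missing factor. The same compensation works for every pattern in every linear network, as we show next.

\section{Fairness}\label{sec:fairness}

By~\eqref{eqn:gamma} we have $\gamma(1)=\gamma(n)=\beta$ and $\gamma(i+1)-\gamma(i)=\indi{i\le\beta}-\indi{i\ge n-\beta}$, where ${\rm I}$ denotes an indicator. The rates~\eqref{eqn:rates} are thus characterized by
\begin{equation}\label{eqn:ratio}
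\nu_1=\nu_n=\alpha,\qquad
\frac{\nu_{i+1}}{\nu_i}=(1+\alpha)^{\indi{i\le\beta}-\indi{i\ge n-\beta}},\quad i=1,\dots,n-1.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $\alpha>0$ and $0\le\beta\le n-1$. Under the rates~\eqref{eqn:rates}, identity~\eqref{eqn:shift} holds.
\end{lemma}

\begin{proof}
We may assume that $u$ is feasible, since otherwise all four terms vanish. Let $a$ and $b$ be the numbers of ones among the first $\beta$ and the last $\beta$ digits of $u$, so that $a,b\in\{0,1\}$. Passing from $u0$ to $0u$ moves each one a step to the right, and hence $\pi(0u)=(1+\alpha)^{a-b}\pi(u0)$ by~\eqref{eqn:ratio}. The state $1u$ is feasible exactly when $a=0$, and $u1$ exactly when $b=0$. As $\nu_1=\nu_n=\alpha$, it follows that
\[
\pi(0u)+\pi(1u)=(1+\alpha)^{1-a}\pi(0u)=(1+\alpha)^{1-b}\pi(u0)=\pi(u0)+\pi(u1).\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{VDLJ10}}]\label{thm:fair}
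Let $\alpha>0$ and $0\le\beta\le n-1$. Under the rates~\eqref{eqn:rates},
\[
\theta_i=\frac{\alpha}{1+(\beta+1)\alpha},\quad i=1,\dots,n.
\]
\end{theorem}

\begin{proof}
Summing~\eqref{eqn:shift} over all $u$ with $u_i=1$ gives $\theta_i=\theta_{i+1}$ for $i=1,\dots,n-1$. Activating node~1 maps the feasible states with $\omega_1=\dots=\omega_{\beta+1}=0$ bijectively onto those with $\omega_1=1$, and multiplies $\pi$ by $\alpha$. Since at most one of the nodes $1,\dots,\beta+1$ is active,
\[
\theta_1=\alpha\,\pi(\omega_1=\dots=\omega_{\beta+1}=0)=\alpha\bigl(1-(\beta+1)\theta_1\bigr).
\]
Solving for $\theta_1$ gives the result.
\end{proof}

This completes the proof. The first and last $\beta$ digits of $u$ are allowed to overlap, so short networks need no separate treatment.

In~\cite{VDLJ10} the rates~\eqref{eqn:rates} are guessed from two solvable families of networks. They can also be read off from~\eqref{eqn:shift}, by looking only at patterns with at most one active node.

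\begin{proposition}\label{pro:converse}
Let $0\le\beta\le n-1$. If~\eqref{eqn:shift} holds for positive rates $\nu_1,\dots,\nu_n$, then these rates are given by~\eqref{eqn:rates} with $\alpha=\nu_1$.
\end{proposition}

\begin{proof}
For the all-zero word $u$, identity~\eqref{eqn:shift} gives $1+\nu_n=1+\nu_1$, so $\nu_n=\alpha$. For the word with a single one, in position $i$, it gives
\[
\nu_i(1+\alpha)^{1-\indi{i\ge n-\beta}}=\nu_{i+1}(1+\alpha)^{1-\indi{i\le\beta}}.
\]
These are the relations~\eqref{eqn:ratio}.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

In a saturated linear network with $\beta\le n-1$, the rates~\eqref{eqn:rates} are precisely those for which a shift by one position leaves the distribution of the activity pattern unchanged. This property can be checked four states at a time, and it reduces the throughput computation to one linear equation. It also shows that fairness extends beyond single nodes: any pattern of activity has the same probability wherever it is placed in the network.

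The argument relies on the line having a shift and on the target throughputs being equal. It does not give the more general results of~\cite{Houdt17,SBGJ17} on unequal targets and chordal graphs. We leave open whether a similarly direct comparison exists for regular trees with $\beta$-hop blocking.

\end{document}
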